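# Almost perfect convex combinations for the minimum sum of radii problem with outliers and extensions for $\ell_p$-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for the minimum sum of radii problem compute several candidate solutions that use $k$ clusters on average, and then combine them into one solution with at most $k$ clusters. A *perfect* combination would cost no more than the average of the candidates. Buchem, Ettmayr, Rosado, and Wiese pointed out that one need not exist.

We determine how far from perfect the best combination can be. Suppose that the candidates have radii at most $\rho$ and average cost $C$. We compute in polynomial time a solution of cost $C+O(\rho\log(2+C/\rho))$, and we show that no smaller error is possible, regardless of running time. The best previous rounding gives an error of $O(\rho^{1/4}C^{3/4})$.

The same tight bound holds with outliers, for any number of candidates, and for the $\ell_p$-norm of the radii for every fixed $p\ge1$. As an application, we round the natural linear program for the sum of $p$-th powers of the radii and obtain a $(3^p+\epsilon)$-approximation, with or without outliers. For squared radii, this improves the ratio of $11.078$ to $9+\epsilon$.

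## 1 Introduction.

A common way to cluster a finite metric space $(X,d)$ is to cover it with a few small balls. A *pair* $(i,r)$ with $i\in X$ and $r\ge0$ covers the ball $B(i,r)=\{j\in X:d(i,j)\le r\}$, and a *solution* is a set of pairs. In Minimum Sum of Radii, one has to cover $X$ with at most $k$ pairs of minimum total radius. In the version with outliers, up to $m$ points may stay uncovered. More generally, we fix an exponent $p\ge1$ and write
$$\operatorname{cost}(\mathcal F)=\sum_{(i,r)\in\mathcal F}r^p,\qquad \|\mathcal F\|=\operatorname{cost}(\mathcal F)^{1/p}.$$

The standard approach moves the bound $k$ into the objective with a Lagrangian multiplier. This yields a *bi-point solution*, that is, a convex combination of two solutions that uses $k$ pairs on average. Turning it into a single solution is a lossy step in the algorithms of Charikar and Panigrahy [9], Ahmadian and Swamy [1], and Friggstad and Jamshidian [11]. In [11], for instance, it raises the approximation ratio from $3$ to $3.389$ for $p=1$, and from $9$ to $11.078$ for $p=2$.

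Buchem, Ettmayr, Rosado, and Wiese [6] observed that a "perfect" convex combination would remove this loss, but that there may be none. They obtained a $(3+\epsilon)$-approximation for $p=1$, also with outliers, by making the two candidates almost identical. Recently, Grandoni, Gupta, and Yadav [15] showed how to round arbitrary bi-point solutions for $p=1$ without outliers, as part of their PTAS. If the radii are at most $\rho$ and the average cost is $C$, their solution costs $(1+O(\epsilon))C+O(\rho/\epsilon^3)$. For $C\ge\rho$, the best choice of $\epsilon$ gives an additive error of $O(\rho^{1/4}C^{3/4})$.

We ask how large the error really is. In other words, *how far is the optimal cost from being convex in the number of clusters and the number of outliers?* An error of order $\rho$ cannot be avoided. For example, $n$ points at mutual distance $\rho$ can be covered by one pair of radius $\rho$ or by $n$ pairs of radius $0$, and $n-1$ pairs are no better than one.

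### 1.1 Our contribution.

Consider any convex combination of solutions with radii at most $\rho$. Suppose that on average it has at most $k$ pairs, at most $m$ outliers, and cost $C^p$. We compute one solution $\mathcal F$ with at most $k$ pairs, at most $m$ outliers, and
$$\|\mathcal F\|\le C+O\big(\rho\log(2+C/\rho)\big)$$
(Theorem 5). In particular, $\|\mathcal F\|\le(1+\epsilon)C+O(\rho\log(1/\epsilon))$ for all $\epsilon\in(0,1/2]$.

For every $p\ge1$ we prove a matching lower bound (Theorem 12). It holds without outliers, for two candidates that are both optimal for their own number of pairs. It applies to all solutions, including those with new centers and arbitrarily large radii. Table 1 summarizes the results.

| Setting | Worst-case error for $C/\rho\to\infty$ | Previous upper bound |
|---|---|---|
| $p=1$, without outliers | $\Theta(\rho\log(C/\rho))$ | $O(\rho^{1/4}C^{3/4})$ [15] |
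| $p=1$, with outliers | $\Theta(\rho\log(C/\rho))$ | constant factor [1] |
| $p>1$, with or without outliers | $\Theta(\rho\log(C/\rho))$ | constant factor ($p=2$, no outliers) [11] |

*Table 1: The loss in $\|\cdot\|$ when a convex combination is rounded. The bounds in [1, 11] concern the particular candidates computed in those papers.*

We first combine two solutions (Section 2). The outline is that of [15]: replace an expensive region by a single ball, use a knapsack-type LP to decide all but a few regions, cut the undecided ones, and repeat. Two changes lead to the optimal error.

First, we repair a cut by enlarging balls only in the candidate that is *less likely* to be chosen. This removes the separate treatment of unbalanced combinations in [15], which loses a factor of $1+O(\epsilon)$. Second, we split an undecided region completely into regions of half its radius. For $p=1$, each halving costs only $O(\rho)$. For $p>1$, the costs of the halvings form a geometric series.

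We then pass to arbitrarily many solutions (Section 3). This is needed for outliers, because two budgets lead to combinations of three solutions. The argument also handles a constant number $g$ of covering requirements. It then uses $k+g-1$ pairs, which is necessary.

Together with the basic primal-dual routine, this yields a $(3^p+\epsilon)$-approximation for the sum of $p$-th powers with outliers (Theorem 7). For $p=2$, the best ratio we know of in the literature is $11.078$, without outliers [11]. For $p=1$ we recover the ratio of [6], which the approximation schemes in [10, 15] have since surpassed.

In our lower bound (Appendix A), every nearly optimal solution looks locally like one of the two candidates and pays for each place where it switches between them. The logarithm has different causes in the two cases. For $p=1$, it counts the cuts needed to separate a prescribed number of leaves from a binary tree. For $p>1$, it is the diameter of an expander.

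### 1.2 Other related work.

Bi-point solutions were introduced for $k$-Median by Jain and Vazirani [16]. For that problem, rounding them can lose a factor of $1.272$ [14]. Feng et al. [10] gave a deterministic PTAS for Minimum Sum of Radii with outliers, using a dynamic program that keeps track of both budgets explicitly.

The observation that a region of radius $R$ never has to cost more than $R^p$ underlies the quasi-polynomial algorithms of Gibson et al. [13] and of Bandyapadhyay and Varadarajan [4]. The latter uses $(1+\epsilon)k$ balls.

We use several further known ideas. Region growing is a standard tool for cut problems, see [12]. Bounding a duality gap by the few fractional blocks of an extreme point is the Shapley–Folkman argument, see [2]. The $g-1$ extra centers also occur for colorful $k$-center [3]. Subdividing a graph to make it grow slowly appears, for example, in [7].

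## 2 Combining two solutions.

Let $X(\mathcal F)$ be the set of points covered by a solution $\mathcal F$. A *random solution* is an explicitly given distribution over finitely many solutions, called its *outcomes*.

Each point $j$ has a weight vector $w(j)\in\mathbb R^g_{\ge0}$, where $g\ge1$. We put $w(Y)=\sum_{j\in Y}w(j)$ and compare vectors coordinatewise. Ordinary outliers correspond to $g=1$ and $w\equiv1$.

Hidden constants depend only on $p$ and $g$, and $\log$ has base $2$. If $p$ is not an integer, running times count arithmetic operations and evaluations of powers. For $\rho>0$ and $c=C^p$, define
$$\Delta(c)=\rho\,(\rho+C)^{p-1}\log(2+C/\rho).$$
Since $(C+z)^p\ge C^p+z(C+z)^{p-1}$ for $z\ge0$, we have
$$\operatorname{cost}(\mathcal F)\le c+O(\Delta(c))\quad\Longrightarrow\quad\|\mathcal F\|\le C+O(\rho\log(2+C/\rho)).\tag{1}$$

The following lemma is the main step. It sets aside a set $\mathcal H$ of large pairs and pays for each of them $\beta:=g+2$ times. We will use this surplus in Section 3.

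**Lemma 1.** *Let $\mathcal F$ be a random solution with two outcomes $\mathcal A,\mathcal B$ whose radii are at most $\rho$, and let $c=\mathbb E\operatorname{cost}(\mathcal F)$. In polynomial time we can compute a solution $\mathcal H$ and a random solution $\mathcal G$ with radii at most $48\rho$ such that*

1. $\beta|\mathcal H|+\mathbb E|\mathcal G|\le\mathbb E|\mathcal F|$,
2. $\mathbb E\,w(X(\mathcal H\cup\mathcal G))\ge\mathbb E\,w(X(\mathcal F))$,
3. $\beta\operatorname{cost}(\mathcal H)+\mathbb E\operatorname{cost}(\mathcal G)\le c+O(\Delta(c))$.

*Moreover, $\mathcal G$ consists of fixed pairs and at most $g+1$ optional pairs, which are included independently.*

Suppose that $\mathcal A$ and $\mathcal B$ both cover $X$, and take $g=1$ and $w\equiv1$. By property 2, every outcome of $\mathcal H\cup\mathcal G$ covers $X$. The outcome without optional pairs, together with (1), gives our result for bi-point solutions.

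**Theorem 2.** *Consider a convex combination of two solutions that cover $X$ and have radii at most $\rho$. Suppose that on average it has at most $k$ pairs and cost $C^p$. In polynomial time we can cover $X$ with at most $k$ pairs of norm at most $C+O(\rho\log(2+C/\rho))$.*

We now prepare the proof of Lemma 1. Scale the metric so that $\rho=1$. We regard $\mathcal A$ and $\mathcal B$ as disjoint, making two copies of any common pair.

Consider the bipartite graph that joins a pair of $\mathcal A$ and a pair of $\mathcal B$ if their balls intersect. We call its isolated vertices *lone pairs*. An inclusion-minimal edge cover partitions the other vertices into stars, which we call *atoms*.

An atom $S$ has two nonempty *sides*, $S\cap\mathcal A$ and $S\cap\mathcal B$. Let $\rho_S$ be the largest radius in $S$. Then $X(S)$ has diameter at most $6\rho_S$. Two atoms $S,S'$ are *linked* if $X(S)\cap X(S')\ne\emptyset$.

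Since $S$ is a star, each side contains a pair that is adjacent to all pairs of the other side. To *enlarge* a side, we increase the radius of this pair by $2u$, where $u$ is the largest radius on the other side. An enlarged side covers $X(S)$ and has radii at most $3\rho_S$. Its cost has grown by at most
$$2p\,3^{p-1}\,u\,\rho_S^{p-1}.\tag{2}$$
Each side is enlarged at most once. The quantities $u$, $\rho_S$, and $X(S)$ always refer to the original radii.

**Definition 3.** *A partition of the atoms into sets, called pieces, is admissible if the following holds for any two linked atoms in different pieces: both of their $\mathcal A$-sides are enlarged, or both of their $\mathcal B$-sides are enlarged.*

Each piece $P$ has a value $x_P\in[0,1]$. Its $\mathcal B$-sides are selected with fraction $x_P$ and its $\mathcal A$-sides with fraction $1-x_P$. Its *fractional cost* is the sum of the current costs of its pairs, weighted by these fractions.

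The *mass* $M(S)$ of an atom $S\in P$ is the same weighted sum over the pairs of $S$, computed with the original radii. We extend $M$ additively to sets of atoms. A piece has *radius at most $R$* if one ball of radius $R$ contains $X(S)$ for all of its atoms $S$.

**Lemma 4.** *Let $P$ be a piece of an admissible partition with $0<x_P<1$ and mass $M$. Let $R\ge48$. Put $D=R$ if $p=1$, and $D=1$ if $p>1$. In polynomial time we can split $P$ into pieces of value $x_P$ and radius at most $R$, and enlarge some sides, such that the partition stays admissible and the fractional cost grows by*
$$O\Big(\frac MR\log\Big(2+\frac MD\Big)\Big).$$

We prove Lemma 4 in Subsection 2.1 and Lemma 1 in Subsection 2.2.

### 2.1 Splitting a piece.

*Proof of Lemma 4.* Let $y=\min\{x_P,1-x_P\}$. By symmetry, assume that $y=x_P$. We will *mark* some atoms, including both ends of every link between two new pieces. We then enlarge the $\mathcal B$-sides of the marked atoms. This keeps the partition admissible.

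Let $S\in P$, and let $u$ be the largest radius on its $\mathcal A$-side. Then $u^p\le2M(S)$ and $y\rho_S^p\le M(S)$. By (2), marking $S$ increases the fractional cost by at most a constant times
$$y\,u\,\rho_S^{p-1}=y^{1/p}\,u\,(y^{1/p}\rho_S)^{p-1}\le2y^{1/p}M(S).\tag{3}$$
Define
$$\Lambda=\ln(2+M/D)+\ln(1/y)+p+4,\qquad\eta=96\Lambda/R.$$
Since $y^{1/p}\ln(1/y)\le p$, we have $y^{1/p}\Lambda=O(\log(2+M/D))$. By (3), it therefore suffices to mark atoms of total mass at most $\eta M$.

If $\eta\ge1$, we mark all atoms and make each of them a piece. Assume now that $\eta<1$. We remove one new piece at a time.

Let $S_0$ be a remaining atom that maximizes $\rho_S$, let $t=\rho_{S_0}\le1$, and fix a point $i\in X(S_0)$. Let $N_j$ be the set of atoms reachable from $S_0$ by at most $j$ links between remaining atoms. Let $j_0$ be the first index with
$$\sum_{S\in N_{j_0}}\rho_S\ge R/24.$$
If there is no such index, the whole connected component of $S_0$ lies in $B(i,R/4)$. We remove it as a piece and mark nothing.

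Otherwise $t>0$ and $j_0\ge1$, and the atoms of $N_{j_0-1}$ lie in $B(i,R/4)$. Put $J=\lfloor R/(24t)\rfloor\ge R/(48t)$. We claim that some $j\in\{j_0+1,j_0+3,\dots,j_0+2J-1\}$ satisfies
$$M(N_{j+1})\le(1+\eta)\,M(N_{j-1}).\tag{4}$$
If not, then
$$M>(1+\eta)^JM(N_{j_0})\ge e^{\eta J/2}M(N_{j_0})\ge e^{\Lambda/t}M(N_{j_0}).$$
For $p=1$, we have $M(N_{j_0})\ge yR/24$ and $\Lambda/t\ge\Lambda\ge\ln\frac{24M}{yR}$. For $p>1$, we have $M(N_{j_0})\ge yt^p$ and $\Lambda/t\ge\ln\frac My+\frac pt\ge\ln\frac{M}{yt^p}$. In both cases we obtain $M>M$, which proves the claim.

We remove $N_j$ as a piece and mark $N_{j+1}\setminus N_{j-1}$. This set contains both ends of every link from $N_j$ to the other remaining atoms. Each link extends the distance from $i$ by at most $6t$. Hence the new piece has radius at most $R/4+6t\cdot2J\le R$.

By (4), the mass marked in this step is at most $\eta M(N_j)$. The removed pieces are disjoint, so the total marked mass is at most $\eta M$. ∎

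### 2.2 Computing the combined solution.

*Proof of Lemma 1.* Let $I=X(\mathcal A)\cap X(\mathcal B)$. Assign each point of $X(\mathcal A\cup\mathcal B)\setminus I$ to one pair that covers it. The *profit* of a pair is the weight of the points assigned to it.

We maintain an admissible partition with values $x_P$, a fraction $x_Q\in[0,1]$ for each lone pair $Q$, and a set $\mathcal H$. To *merge* a piece of radius at most $R$, we replace its pairs by one pair of radius $R$ that covers all of its atoms. The new pair has fraction $1$ and inherits the profits of all replaced pairs. We track three quantities:

- The *size* is the sum of the fractions of all pairs, where pairs in $\mathcal H$ count $\beta$ times.
- The *total cost* is the sum of their costs, weighted in the same way.
- The *total profit* is $w(I)$ plus the sum of their profits, weighted by their fractions.

Initially $\mathcal H=\emptyset$, all atoms form one piece, and the fraction of each pair is the probability of its outcome. The three quantities then equal $\mathbb E|\mathcal F|$, $c$, and $\mathbb E\,w(X(\mathcal F))$. We maintain that
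$$\text{size}\le\mathbb E|\mathcal F|,\qquad\text{total profit}\ge\mathbb E\,w(X(\mathcal F)).\tag{5}$$

Let $C=c^{1/p}$, let $h\ge0$ be the smallest integer with $48\cdot2^h\ge C$, and put $R_s=48\cdot2^{h-s}$. We first apply Lemma 4 to the initial piece with $R=R_0$. Then we perform rounds $s=0,\dots,h$. At the start of round $s$, every piece with a fractional value has radius at most $R_s$.

In round $s$, we fix all values that are already $0$ or $1$. We replace the others by an optimal extreme point of the LP that minimizes the total cost subject to (5) and $0\le x\le1$. Since (5) consists of $g+1$ constraints, at most $g+1$ values remain fractional. We treat each piece $P$ that still has a fractional value as follows.

**Case 1:** $M(P)\ge\beta R_s^p$. We merge $P$ into a pair of radius $R_s$ and put this pair into $\mathcal H$. The total cost does not increase. All original radii are at most $1$, so $P$ contributed at least $M(P)\ge\beta$ to the size. Hence (5) is preserved.

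**Case 2:** $M(P)<\beta R_s^p$ and $s<h$. We apply Lemma 4 with $R=R_{s+1}$. The size and the total profit do not change. The total cost grows by $O(1)$ if $p=1$, and by $O(R_s^{p-1}\log R_s)$ if $p>1$.

**Case 3:** $M(P)<\beta R_s^p$ and $s=h$. We merge $P$ into a pair of radius $48$, which becomes a fixed pair of $\mathcal G$. Both sides of an atom are nonempty, so $P$ contributed at least $1$ to the size. Hence (5) is preserved, and the total cost grows by $O(1)$.

After round $h$, the only fractional values belong to at most $g+1$ lone pairs $Q$. These are the optional pairs of $\mathcal G$, with probabilities $x_Q$. The fixed pairs of $\mathcal G$ are all pairs outside $\mathcal H$ with fraction $1$. Property 1 follows from (5).

For property 2, note that each selected pair covers the points that make up its profit. By (5), it remains to show that every $j\in I$ is covered. There are atoms $S,S'$ such that the original $\mathcal A$-side of $S$ and the original $\mathcal B$-side of $S'$ cover $j$. We are done if one of these two sides is selected, or if one of the two atoms was merged.

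Otherwise, $S$ selects its $\mathcal B$-side and $S'$ selects its $\mathcal A$-side. Then $S$ and $S'$ are linked atoms in different pieces. By admissibility, one of the two selected sides is enlarged, and that side covers $j\in X(S)\cap X(S')$.

For property 3, the initial split costs $O(C^{p-1}\log(2+C))$, because its mass is at most $C^p$ and $R_0\ge C$. For $p=1$, the rounds cost $O(h+1)=O(\log(2+C))$ in total. For $p>1$, they cost
$$O\Big(\sum_{s=0}^hR_s^{p-1}\log R_s\Big)=O(R_0^{p-1}\log R_0).$$
Since $R_0\le\max\{48,2C\}$, all these terms are $O(\Delta(c))$. ∎

## 3 Combining many solutions with outliers.

We now prove the general upper bound. For $g=1$ it respects the budget $k$ exactly.

**Theorem 5.** *Let $\mathcal F_0$ be a random solution with radii at most $\rho$. Suppose that $\mathbb E|\mathcal F_0|\le k$ for an integer $k$, and let $\mathbb E\operatorname{cost}(\mathcal F_0)=c=C^p$. In polynomial time we can compute a solution $\mathcal F^*$ with*
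$$|\mathcal F^*|\le k+g-1,\qquad w(X(\mathcal F^*))\ge\mathbb E\,w(X(\mathcal F_0)),\qquad\operatorname{cost}(\mathcal F^*)\le c+O(\Delta(c)).$$
*In particular, $\|\mathcal F^*\|\le C+O(\rho\log(2+C/\rho))$.*

The term $g-1$ is necessary. Take $g$ points that are very far apart and whose weights are the $g$ unit vectors. Let $\mathcal F_0$ cover one uniformly random point, so that $k=1$. Then $\mathcal F^*$ must cover all $g$ points.

We prove the theorem in Subsection 3.1 and apply it in Subsection 3.2.

### 3.1 Reducing the number of outcomes.

We would like to apply Lemma 1 repeatedly, but it creates large pairs and optional pairs. We move both kinds to a separate list, where they no longer interact with the other pairs.

*Proof of Theorem 5.* We maintain a random solution $\mathcal F$ with radii $O(\rho)$ and a list $\mathcal L$ of pairs. Each $Q\in\mathcal L$ has a value $x_Q\in[0,1]$ and a subset $Y_Q$ of its ball. The sets $Y_Q$ are disjoint, and $X'$ denotes the set of points that lie in none of them. The invariants are
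$$\sum_{Q\in\mathcal L}x_Q+\mathbb E|\mathcal F|\le k,\tag{6}$$
$$\sum_{Q\in\mathcal L}x_Q\,w(Y_Q)+\mathbb E\,w(X(\mathcal F)\cap X')\ge\mathbb E\,w(X(\mathcal F_0)),\tag{7}$$
$$\operatorname{cost}(\mathcal L)+\mathbb E\operatorname{cost}(\mathcal F)\le c+O(\Delta(c)).\tag{8}$$

Start with $\mathcal L=\emptyset$. To obtain $\mathcal F$, choose new probabilities for the outcomes of $\mathcal F_0$ that minimize the expected cost subject to (6) and (7). An optimal extreme point has at most $g+2$ outcomes. As long as there are at least two outcomes, we perform the following two steps.

**Step 1: combining two outcomes.** The two most likely outcomes have total probability $\pi\ge1/\beta$. Apply Lemma 1 to $\mathcal F$ conditioned on these two outcomes, with the weights outside $X'$ set to zero. Replace the two outcomes by $\mathcal G$. Add the pairs of $\mathcal H$ to $\mathcal L$ with value $1$, and distribute $X(\mathcal H)\cap X'$ among their sets $Y_Q$.

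Since $\pi\beta\ge1$, property 1 preserves (6). Property 2 preserves (7). The conditional expected cost is $O(c+\Delta(c))=O(c+\rho^p)$ and the radii are $O(\rho)$. So, by property 3, the left side of (8) grows by $O(\Delta(c))$. Now $\mathcal F$ has $t\le g+2^{g+1}$ outcomes, and its radii are at most some $\rho'=O(\rho)$.

**Step 2: removing the optional pairs.** Let $Q$ be an optional pair that still occurs in $\mathcal F$. Put $\mathcal N_0=\{Q\}$. Let $\mathcal N_{j+1}$ consist of all pairs that occur in some outcome and whose balls meet $X(\mathcal N_j)$.

Let $E_j$ be the event that $\mathcal F\cap\mathcal N_j\ne\emptyset$. These events increase with $j$, so $E_j=E_{j+1}$ for some $j\le t$. Delete $\mathcal N_j$ from all outcomes. Add to $\mathcal L$ a pair $Q^*$ with the center of $Q$ and radius $(2j+1)\rho'$, and set
$$x_{Q^*}=\Pr[E_j],\qquad Y_{Q^*}=X(\mathcal N_j)\cap X'.$$

The expected number of deleted pairs is at least $\Pr[E_j]$, so (6) is preserved. Before the deletion, a point of $Y_{Q^*}$ could be covered only in the event $E_{j+1}=E_j$. No other point of $X'$ is affected. Hence (7) is preserved. The left side of (8) grows by $O(\rho^p)=O(\Delta(c))$.

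After all optional pairs have been treated, the outcomes that came from $\mathcal G$ coincide. Thus the two steps together reduce the number of outcomes. They are performed at most $g+1$ times, so all constants depend only on $p$ and $g$.

Finally, $\mathcal F$ has a single outcome. Replace $(x_Q)_{Q\in\mathcal L}$ by an extreme point that minimizes $\sum_Qx_Q$ subject to (7) and $0\le x\le1$. It satisfies (6) and has at most $g$ fractional values. We output
$$\mathcal F^*=\mathcal F\cup\{Q\in\mathcal L:x_Q>0\}.$$
If no value is fractional, then $|\mathcal F^*|\le k$. Otherwise, (6) shows that $\mathcal F$ and the pairs of value $1$ together number at most $k-1$, so $|\mathcal F^*|\le k-1+g$. The remaining claims follow from (7), (8), and (1). ∎

### 3.2 Rounding the linear program.

In this subsection, $p$ is a positive integer. Let $X_0\subseteq X$ be the set of points to be covered, and let $\operatorname{out}(\mathcal F)=|X_0\setminus X(\mathcal F)|$. Let $\mathcal P$ be the set of pairs $(i,d(i,j))$ of radius at most $\rho$. We use the relaxation from [6] with costs $r^p$:
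$$\min\Big\{\sum_{(i,r)\in\mathcal P}r^px_{i,r}\ :\ \sum_{(i,r):\,j\in B(i,r)}x_{i,r}+y_j\ge1\ \ (j\in X_0),\ \ \sum x_{i,r}\le k,\ \ \sum y_j\le m,\ \ x,y\ge0\Big\}.$$
Assume that it is feasible, and let $\mathrm{LP}$ be its value. The next lemma combines the primal-dual routine of [9] with the decomposition method of Carr and Vempala [8].

**Lemma 6.** *In polynomial time we can compute a random solution $\mathcal F$ with radii at most $3\rho$ such that $\mathbb E|\mathcal F|\le k$, $\mathbb E\operatorname{out}(\mathcal F)\le m$, and $\mathbb E\operatorname{cost}(\mathcal F)\le3^p\,\mathrm{LP}$.*

*Proof.* Let $\mu,\lambda,\gamma\ge0$. Compute a coordinatewise maximal vector $\alpha\in[0,\gamma]^{X_0}$ subject to
$$\sum_{j\in B(i,r)\cap X_0}\alpha_j\le\mu(3r)^p+\lambda\qquad\text{for all }(i,r)\in\mathcal P.$$
Scan the pairs with a tight constraint by non-increasing radius. Keep a pair if its ball is disjoint from the balls kept so far. Let $\mathcal F$ consist of the kept pairs with tripled radii.

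Then $\mathcal F$ covers the ball of every tight pair, so each uncovered point $j\in X_0$ has $\alpha_j=\gamma$. By disjointness and weak duality,
$$\mu\operatorname{cost}(\mathcal F)+\lambda|\mathcal F|+\gamma\operatorname{out}(\mathcal F)\le\sum_{j\in X_0}\alpha_j\le\mu\,3^p\,\mathrm{LP}+\lambda k+\gamma m.$$

Now consider the system in the variables $\mu,\lambda,\gamma\ge0$ that has the constraint
$$\mu(\operatorname{cost}(\mathcal F)-3^p\,\mathrm{LP})+\lambda(|\mathcal F|-k)+\gamma(\operatorname{out}(\mathcal F)-m)\ge1$$
for every set $\mathcal F$ of tripled pairs from $\mathcal P$. The routine above finds a violated constraint at every nonnegative point. Hence the ellipsoid method finds an infeasible subsystem of polynomial size. By Farkas' lemma, some distribution on the solutions of this subsystem has the required properties. We find it by linear programming. ∎

**Theorem 7.** *For every integer $p\ge1$ and every $\epsilon>0$, there is a polynomial time $(3^p+\epsilon)$-approximation algorithm for minimizing $\sum r^p$ with at most $k$ pairs and at most $m$ outliers.*

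*Proof.* Let $\mathrm{OPT}$ be the optimal cost, and let $s\ge2$ be a constant. If an optimal solution has at most $s$ pairs, we find it by enumeration. Otherwise we guess its $s$ largest pairs, as in [6, 9].

Let $\rho$ be the smallest guessed radius, so that $\rho^p\le\mathrm{OPT}/s$. Let $X_0$ be the set of points that the guessed pairs do not cover. If $\rho=0$, the rest of the instance is solved by pairs of radius $0$.

Otherwise, apply Lemma 6 with budget $k-s$. Then apply Theorem 5 with $g=1$, where $w$ is the indicator function of $X_0$. The value $\mathrm{LP}$ is at most the cost of the optimal pairs that were not guessed. Together with the guessed pairs, we obtain a feasible solution of cost at most
$$3^p\,\mathrm{OPT}+O(\Delta(\mathrm{OPT}))\le\big(3^p+O(s^{-1/p}\log s)\big)\mathrm{OPT}.$$
A sufficiently large $s$ gives the claim. ∎

## A Barrier of $\rho\log(C/\rho)$.

We show that the error in Theorems 2 and 5 is optimal. We first reduce the claim to a cut problem in a graph. Then we choose one graph for $p=1$ and another for $p>1$.

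### A.1 The construction.

Let $H$ be a connected simple graph whose vertices have degree $1$ (*leaves*) or $3$ (*branch vertices*), with at least one vertex of each kind. Let $T$ be the set of leaves. Obtain $G$ by replacing each edge of $H$ with a path that has a positive even number of edges, called a *wire*.

Put $\rho=(3/2)^{1/p}$. Let $r_v=\rho$ for branch vertices, and $r_v=1$ for all other vertices of $G$. The space $X$ consists of $V(G)$ and the following points:

- For each edge $uv$ of $G$, there is a *cloud* of $|V(G)|+24|T|+1$ points. Each of them is joined to $u$ at length $r_u$ and to $v$ at length $r_v$.
- For each leaf, there are $24$ *pendant* points, each joined to the leaf at length $1$.

Distances are shortest-path distances along these connections.

A *group* is a cloud or the set of pendants of one leaf. We regard the pendants of a leaf as the last group on its wire. Two points of a group are at distance $2$, and they have the same distance to every other point. Hence a ball that contains two points of a group contains the whole group. Also, a ball of radius at least $2$ contains every group that it meets.

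The graph $G$ is bipartite. Let $V_A$ be the class that contains $V(H)$, and let $V_B$ be the other class. Define
$$\mathcal A=\{(v,r_v):v\in V_A\}\cup\{(v,0):v\in V_B\},$$
$$\mathcal B=\{(v,r_v):v\in V_B\}\cup\{(j,0):j\in V_A\text{ or }j\text{ is a pendant}\}.$$
Both solutions cover every point exactly once. The ball $B(v,r_v)$ consists of $v$ and exactly $2r_v^p$ groups. Therefore $\operatorname{cost}(\mathcal A)=(|E(G)|+|T|)/2$ and $\operatorname{cost}(\mathcal B)=|E(G)|/2$.

For $a\in\{0,\dots,|T|\}$, take $\mathcal A$ with probability $a/|T|$ and $\mathcal B$ otherwise. The expected number of pairs and the expected cost are
$$k=|V(G)|+24(|T|-a),\qquad c=(|E(G)|+a)/2.$$
For $U\subseteq V(H)$, let $\partial U$ be the set of edges of $H$ with exactly one end in $U$. Define
$$\psi(a)=\min_{U\subseteq V(H)}\Big(|\partial U|+\big||U\cap T|-a\big|\Big).$$

**Definition 8.** *The instance is sparse if every ball of radius $r\ge2$ that contains $n$ groups satisfies $r^p\ge\frac{13}{24}n$.*

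**Lemma 9.** *In a sparse instance, every solution with at most $k$ pairs that covers $X$ has cost at least $c+\Omega(\psi(a))$. Moreover, $\mathcal A$ and $\mathcal B$ are optimal for their own numbers of pairs.*

*Proof.* Let $\mathcal F$ be such a solution. We may assume that each radius equals the distance from the center to the farthest point of its ball.

An *item* is a vertex of $G$, a pendant, or a cloud. Each cloud has more than $k$ points, so some ball of $\mathcal F$ contains two of them and hence the whole cloud. Thus every item $j$ is contained in some number $\sigma_j\ge1$ of balls of $\mathcal F$.

Let $\lambda=1/48$. Put $\alpha_j=1/2$ for clouds and $\alpha_j=\lambda$ for the other items. In this way, every group has total value $1/2$. The *slack* of a pair $Q=(i,r)$ is
$$s(Q)=r^p+\lambda-\sum_{\text{items }j\text{ in }B(i,r)}\alpha_j.$$
We call the pairs in $\mathcal A\cup\mathcal B$ *good*, and all other pairs of $\mathcal F$ *bad*. Good pairs have slack $0$. Summing over $\mathcal A$ and over $\mathcal B$ and averaging gives $c+\lambda k=\sum_j\alpha_j$.

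We claim that each bad pair $Q=(i,r)$ has $s(Q)\ge\lambda$ and contains at most $26\,s(Q)/\lambda$ items.

**Case 1:** $r<2$. All such pairs centered at vertices of $G$ are good, so $i$ is a pendant or lies in a cloud. If $r=0$, then $i$ lies in a cloud, the ball contains no item, and $s(Q)=\lambda$. Otherwise $r\ge1$, and the ball contains at most two items, each of value $\lambda$. Then $s(Q)\ge1-\lambda$.

**Case 2:** $r\ge2$. Let $n\ge1$ be the number of groups in the ball. The ball is connected, since it contains the shortest paths from its center. Each group is adjacent to at most two vertices of $G$, so the ball contains at most $n+1$ of these vertices. Thus it contains at most $26n$ items. By sparsity,
$$s(Q)\ge\tfrac{13}{24}n+\lambda-\tfrac n2-\lambda(n+1)=\lambda n.$$
This proves the claim.

Summing the slacks over $\mathcal F$ yields
$$\Phi:=\operatorname{cost}(\mathcal F)-c=\sum_{Q\in\mathcal F}s(Q)+\sum_j\alpha_j(\sigma_j-1)+\lambda(k-|\mathcal F|).\tag{9}$$
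All terms on the right are nonnegative. For $a=|T|$ and $a=0$, this shows that $\mathcal A$ and $\mathcal B$ are optimal.

Let $k'$ be the number of good pairs in $\mathcal F$, and let $\tau_j$ be the number of them that contain item $j$. If $\tau_j=0$, then $j$ lies in the ball of a bad pair. Otherwise $0\le\tau_j-1\le\sigma_j-1$. Hence the claim and (9) give
$$\sum_j|\tau_j-1|=O(\Phi),\qquad0\le k-k'=O(\Phi).\tag{10}$$

Let $U=\{v\in V(H):(v,r_v)\in\mathcal F\}$. Suppose that $\tau_j=1$ for all clouds $j$ on some wire. Then exactly every second vertex $v$ of this wire has $(v,r_v)\in\mathcal F$. The wire has even length, so either both of its ends lie in $U$ or neither does. By (10), we get $|\partial U|=O(\Phi)$.

A good pair of radius $1$ at a leaf contains the leaf and its $24$ pendants. Every other good pair contains exactly one vertex or pendant. Therefore
$$k'+24|U\cap T|=\sum_{j\text{ vertex or pendant}}\tau_j.$$
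By (10), the right side differs from $|V(G)|+24|T|=k+24a$ by $O(\Phi)$. It follows that $\big||U\cap T|-a\big|=O(\Phi)$, and thus $\psi(a)=O(\Phi)$. ∎

To verify sparsity, we use the following estimate. Suppose that $n$ groups lie on one wire, or on the three wires at one branch vertex. Suppose also that their pairwise distances along these wires are at most $2r$, where $r\ge2$. Then
$$r^p\ge\tfrac23n-\tfrac12.\tag{11}$$

Indeed, consecutive groups on a wire are at distance $2$. If only one wire is used, then $r\ge\max\{2,n-1\}$, which implies (11). Otherwise, let $n_1\ge n_2\ge n_3$ be the numbers of groups on the three wires, with $n_2\ge1$. Then $r\ge\rho+(n_1+n_2-2)$. Since $\rho\ge1$, we obtain
$$r^p\ge\rho^p+n_1+n_2-2\ge\tfrac23n-\tfrac12.$$

Any two points of a ball are joined inside the ball by a walk of length at most $2r$. Hence (11) applies to every ball that contains at most one branch vertex. It implies $r^p\ge\frac{13}{24}n$ for $n\ge4$, and for $n\le3$ this already follows from $r\ge2$. So it remains to check sparsity only for balls with at least two branch vertices.

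### A.2 Trees and expanders.

**Lemma 10.** *Let $p=1$. For every positive multiple $h$ of $10$, there are a sparse instance and a value $a$ with $c=\Theta(100^h)$ and $\psi(a)>h/10-2$.*

*Proof.* Let $H$ be a rooted tree whose root has height $h$ and whose leaves all have height $0$. The root has three children, and every other inner vertex has two. A wire between heights $i$ and $i-1$ has $100^i$ edges. Then $c=\Theta(100^h)$.

Consider a ball of radius $r$ with $n$ groups and at least two branch vertices. Let $v$ be its highest branch vertex, of height $i$. The ball contains a child of $v$, so $r\ge100^i$.

By (11), the ball has at most $\frac32r+\frac34$ groups on the three wires at $v$. Its other groups lie below the at most three children of $v$. Below each child, the total number of groups is at most
$$\sum_{j=0}^{i-1}2^{i-j}100^j\le\frac{100^i}{49}.$$
Thus $n\le\frac32r+\frac34+\frac3{49}r\le\frac{24}{13}r$, and the instance is sparse.

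Let $U\subseteq V(H)$. Along a path from the root to a leaf, membership in $U$ changes exactly at the edges of $\partial U$. Hence
$$|U\cap T|=|T|\cdot\mathbf 1[\text{root}\in U]+\sum_{e\in\partial U}\pm2^{h(e)},$$
where $h(e)$ is the height of the lower end of $e$. Also $|T|=2^h+2^{h-1}$. Therefore every $a$ is a sum of at most $\psi(a)+2$ numbers from $\{\pm2^0,\dots,\pm2^h\}$, with repetitions allowed.

For $s=h/10$, the number of such sums with at most $s$ terms is at most
$$\binom{2h+2+s}{s}\le(23e)^{h/10}<2^{0.6h}<|T|.$$
So some $a\in\{0,\dots,|T|\}$ is not among them, and this $a$ has $\psi(a)+2>s$. ∎

For $p>1$ we use the existence of cubic expanders [5]. There is a constant $\varphi>0$ such that, for infinitely many $N$, some simple $3$-regular graph on $N$ vertices has at least $\varphi|W|$ edges leaving each vertex set $W$ with $|W|\le N/2$.

**Lemma 11.** *Let $p>1$. For infinitely many $N$, there are a sparse instance and a value $a$ with $\psi(a)=\Omega(N)$ and $c=\Theta(NL)$, where $L^{p-1}=\Theta(N/(\log N)^p)$.*

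*Proof.* Let $H_0$ be a cubic expander on $N$ vertices, where $N$ is so large that $N/(\log N)^p\ge2$. Obtain $H$ by subdividing each edge of $H_0$ once and attaching a leaf to each subdivision vertex. Then $H$ has $3N/2$ leaves and $5N/2$ branch vertices.

Every wire has $L$ edges, where $L$ is the smallest positive even integer with $L^{p-1}\ge10N/(\log N)^p$. Then $c=\Theta(NL)$.

Consider a ball of radius $r=tL$ with $n$ groups and at least two branch vertices. Each wire has length at least $2L$. So $t\ge1$, and any two branch vertices of the ball are at most $t$ edges apart in $H$. The ball therefore contains at most $3\min\{2^t,N\}$ branch vertices.

Each group of the ball lies on a wire at one of these vertices, and a wire has at most $2L$ groups. Hence $n\le18L\min\{2^t,N\}$. The function $2^t/t^p$ is log-convex, so on $[1,\log N]$ it attains its maximum at an endpoint. It follows that, for all $t\ge1$,
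$$\frac{\min\{2^t,N\}}{t^p}\le\frac N{(\log N)^p}\le\frac{L^{p-1}}{10}.$$
Thus $n\le1.8\,r^p\le\frac{24}{13}r^p$, and the instance is sparse.

Let $a=\lfloor|T|/2\rfloor$, let $U\subseteq V(H)$, and put $z=|\partial U|$. For all but at most $z$ edges of $H_0$, the two ends and the corresponding leaf lie on the same side of the cut defined by $U$.

By expansion, one side contains at most $z/\varphi$ vertices of $H_0$. This side then contains at most $z+3z/\varphi$ leaves. Therefore
$$\big||U\cap T|-a\big|\ge a-(1+3/\varphi)z,$$
which gives $\psi(a)\ge a/(1+3/\varphi)=\Omega(N)$. ∎

**Theorem 12.** *For every $p\ge1$, there are instances without outliers, with $C/\rho$ arbitrarily large, that have the following properties.*

1. *There are two solutions that cover $X$, have radii at most $\rho$, and are optimal for their own numbers of pairs. Some convex combination of them has $k$ pairs and cost $C^p$ on average.*
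2. *Every solution $\mathcal F$ with at most $k$ pairs that covers $X$ satisfies $\|\mathcal F\|\ge C+\Omega(\rho\log(C/\rho))$.*

*Proof.* We use the instances above with $C=c^{1/p}$. Recall that $1<\rho\le3/2$. The first property follows from the construction and Lemma 9.

For $p=1$, Lemmas 9 and 10 give $\|\mathcal F\|\ge C+\Omega(h)=C+\Omega(\log C)$.

For $p>1$, Lemmas 9 and 11 give $\operatorname{cost}(\mathcal F)\ge c+\Omega(N)$. Here $N=\Theta(L^{p-1}(\log N)^p)$, and so $C=\Theta(L\log N)$. Since $N=O(c)$, taking $p$-th roots yields
$$\|\mathcal F\|-C=\Omega\big(N/C^{p-1}\big)=\Omega(\log N).$$
Finally, $C\le N^{O(1)}$, so $\log N=\Omega(\log C)$. ∎
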